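\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem*{defi}{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\renewcommand{\L}{\mathbb L}
\newcommand{\B}{{\mathcal B}}
\newcommand{\esp}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\dif}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\Mah}{{\mathcal M}}
\newcommand{\cqfd}{\hfill $\Box$}

\begin{document}

\title{The logarithms in the fourth moment inequality\\ for autoregressive chains with finitely valued noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Durieu's fourth moment inequality for strongly ergodic Markov chains, the norm $R$ of the observable enters through $\log^3R$ and $\log^2R$. We study how far these factors can be lowered for Lipschitz observables of a stable autoregressive chain with invertible matrix and non-constant, finitely valued noise. If the eigenvalues are algebraic, both factors are of the optimal order. For no such chain can $\log R$ be replaced by a function of smaller order than $\log R/\log\log R$. This last improvement does occur: it holds on the real line, when the noise has $r\ge20$ equally likely values, for almost every choice of these values and of the coefficient in $(r^{-1/2},1)$. We also show that the logarithms are optimal for Lipschitz maps of compact subsets of $\R^d$ whose transfer operator is strongly ergodic on Lipschitz functions and whose invariant measure gives polynomially small mass to small balls.

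\medskip

\noindent Keywords: Moment inequalities; Lower bounds; Strongly ergodic Markov chains; Autoregressive models; Algebraic numbers; Dynamical systems.

\medskip

\noindent AMS classification: 60G10; 60J05; 60E15; 11J83; 37A25.
\end{abstract}

\section{Introduction}\label{s1}

Chaining arguments for dependent data rest on moment bounds for partial sums. When the dependence is controlled by an operator acting on Lipschitz functions, the indicators in the empirical process are replaced by steep Lipschitz functions, and one needs to know what this steepness costs. Let $(X_n)_{n\ge0}$ be a stationary Markov chain, strongly ergodic for the Lipschitz norm $\|.\|$. Durieu \cite[Corollary 2]{Dur08} proved that for centred $\varphi$ bounded by $1$,
\begin{equation}\label{dur}
\esp\Big(\sum_{i=1}^n\varphi(X_i)\Big)^4\le K\left[n\|\varphi(X_0)\|_1\log^3(1+\|\varphi\|)+n^2\|\varphi(X_0)\|_1^2\log^2(1+\|\varphi\|)\right].
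\end{equation}
In the invariance principle of Dehling, Durieu and Voln\'y \cite{DDV09}, the two exponents determine how regular the distribution function has to be. Dehling and Durieu \cite{DD11} extended (\ref{dur}) to higher moments of multiple mixing processes, with the same exponents at order four; see also Dehling, Durieu and Tusche \cite{DDT14}. These are upper bounds, and we know of no published lower bound that matches them.

Independent variables need no logarithm, so the possible improvement depends on the chain. We consider the last family of examples in \cite{Dur08}, the stable autoregressive models $X_n=AX_{n-1}+Y_n$, with $A$ invertible and $Y_n$ non-constant and finitely valued. Such chains need not be strongly mixing (Andrews \cite{And84}), which makes them a natural field of application for (\ref{dur}). The answer depends on the arithmetic nature of $A$. For algebraic eigenvalues, neither logarithmic factor can be lowered, however regular the stationary law may be. For arbitrary $A$, one can at best divide each logarithm by an iterated logarithm. On the real line, with $r\ge20$ equally likely values of the noise and a coefficient in $(r^{-1/2},1)$, this gain is achieved for almost all parameters.

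The closest phenomenon that we know of was found by Pittet and Saloff-Coste \cite{PSC02,PSC03}. On the group generated by $x\mapsto x+1$ and $x\mapsto ax$, return probabilities decay like $\exp(-n^{1/3})$ or like $\exp(-n^{1/3}\log^{2/3}n)$, according as $a\in(0,1)$ is algebraic or not. Our lower bounds use the familiar F\o lner sets of such groups. We turn them into almost invariant partitions, in the spirit of Connes, Feldman and Weiss \cite{CFW81}, by the correlated sampling of Broder \cite{Bro97} and of Kleinberg and Tardos \cite{KT02}. The upper bound cannot be read from the group, which is the same for all transcendental $a$. It needs a Fourier estimate for $m$ steps of the chain at frequencies as large as $m^{cm}$. We obtain it from Mahler's separation of algebraic numbers \cite{Mah64}, a tool used at comparable scales by Breuillard and Varj\'u \cite{BV19} for Bernoulli convolutions.

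The results for Markov chains are stated in Section \ref{s2} and proved in Sections \ref{s3} and \ref{s4}. Section \ref{s5} gives the lower bound for dynamical systems, and Section \ref{s6} discusses some particular cases.

\section{Optimal fourth moment bounds for autoregressive chains}\label{s2}

Let $A$ be an invertible real $d\times d$ matrix with spectral radius smaller than $1$. Let $(Y_n)_{n\in\Z}$ be i.i.d., with $r\ge2$ distinct values $u_1,\dots,u_r\in\R^d$, each of positive probability. The process
\begin{equation}\label{ar}
X_n=\sum_{j\ge0}A^jY_{n-j}=AX_{n-1}+Y_n
\end{equation}
is a stationary Markov chain. We write $P$ for its operator and $\nu$ for the law of $X_0$. The state space is the support $E$ of $\nu$, that is, the compact set of all possible values of the series. The space $\B$ consists of the real Lipschitz functions on $E$, with $\|f\|=\|f\|_\infty+\Lip(f)$. The norms $\|.\|_1$ and $\|.\|_2$ always refer to $\nu$, and $\Pi f=\int f\dif\nu$. Running two copies of the chain with the same noise gives
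\begin{equation}\label{contr}
\Lip(P^nf)\le\|A^n\|\Lip(f),\qquad \|P^nf-\Pi f\|_\infty\le{\rm diam}(E)\|A^n\|\Lip(f).
\end{equation}
Hence the chain is strongly ergodic: for some $\kappa>0$ and $0<\theta<1$,
\begin{equation}\label{exp}
\|P^nf-\Pi f\|\le\kappa\theta^n\|f\|,\qquad f\in\B,\ n\ge0.
\end{equation}
As $\B$ is a Banach algebra continuously included in $\L^\infty(\nu)$, inequality (\ref{dur}) holds (see also \cite[Proposition 4.1]{DDV09}).

\begin{defi}
Put $S_n(\varphi)=\sum_{i=1}^n\varphi(X_i)$. The extremal fourth moment is
$$
M_n(\eps,R)=\sup\left\{\esp S_n(\varphi)^4\,:\,\varphi\in\B,\ \Pi\varphi=0,\ \|\varphi\|_\infty\le1,\ \|\varphi\|_1\le\eps,\ \|\varphi\|\le R\right\}.
$$
\end{defi}

We also set
$$
\Phi_n(\eps,t)=n\eps t^3+n^2\eps^2t^2,\qquad \Lambda(R)=\frac{\log(R+16)}{\log\log(R+16)}.
$$
The function $\Lambda$ is increasing on $[0,\infty)$. By (\ref{dur}), $M_n(\eps,R)\le K\Phi_n(\eps,\log R)$ for $R\ge2$, with a new constant $K$. Our first result bounds $M_n$ from below.

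\begin{thm}\label{low}
For every chain (\ref{ar}) there exist $c>0$ and $R_0$ such that, whenever
\begin{equation}\label{range}
R\ge R_0,\qquad R^{-c}\le\eps\le1,\qquad n\ge\log R,
\end{equation}
the following holds.
\begin{enumerate}
\item[a)] $M_n(\eps,R)\ge c\,\Phi_n(\eps,\Lambda(R))$.
\item[b)] If the eigenvalues of $A$ are algebraic numbers, $M_n(\eps,R)\ge c\,\Phi_n(\eps,\log R)$.
\end{enumerate}
\end{thm}

No arithmetic assumption is made on $u_1,\dots,u_r$. Each term of $\Phi_n$ dominates the other in some part of the range (\ref{range}). So in case b) neither logarithmic factor of (\ref{dur}) can be lowered, even if the other is kept. The second result shows that a) is attained.

\begin{thm}\label{up}
Let $r\ge20$. For Lebesgue almost every $(a,u)\in(r^{-1/2},1)\times\R^r$, the real chain $X_n=aX_{n-1}+Y_n$, with $Y_n$ uniform on $\{u_1,\dots,u_r\}$, has the following property. There is a constant $K$ such that for all $n\ge1$ and all $\varphi\in\B$ with $\Pi\varphi=0$ and $\|\varphi\|_\infty\le1$,
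\begin{equation}\label{new}
\esp S_n(\varphi)^4\le K\left[n\|\varphi\|_1\Lambda(\|\varphi\|)^3+n^2\|\varphi\|_1^2\Lambda(\|\varphi\|)^2\right].
\end{equation}
\end{thm}

With (\ref{dur}) and Fubini's theorem, we see that both behaviours occur for one and the same noise.

\begin{cor}
Let $r\ge20$. For almost every $u\in\R^r$, the chains of Theorem \ref{up} satisfy
$$
M_n(\eps,R)\asymp\left\{\begin{array}{ll}
\Phi_n(\eps,\log R)&\mbox{for every algebraic }a\in(r^{-1/2},1),\\[1mm]
\Phi_n(\eps,\log R/\log\log R)&\mbox{for almost every }a\in(r^{-1/2},1),
\end{array}\right.
$$
uniformly in the range (\ref{range}). All the constants may depend on $a$ and $u$.
\end{cor}

Below, $C$ denotes a constant whose value may change from line to line, and $|.|$ is the Euclidean norm.

\section{Proof of Theorem \ref{low}}\label{s3}

We look for an observable which is not too steep and stays nearly constant for about $m$ steps. The construction does not use the Markov property. Until the end of the proof of Proposition \ref{crit}, $(X_n)_{n\ge0}$ is any stationary process in a compact set $E\subset\R^d$, with marginal $\nu$, such that
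\begin{equation}\label{cov}
|\esp(\varphi(X_0)\varphi(X_k))|\le\kappa\theta^k\|\varphi\|\quad\mbox{if }\Pi\varphi=0\mbox{ and }\|\varphi\|_\infty\le1.
\end{equation}
For our chains this follows from (\ref{exp}). Fix $s\in(0,1]$, and write $\|\lambda\|_{\rm var}$ for the total mass of $|\lambda|$.

\begin{defi}
An $(m,L)$-family is a list of $N\le L$ maps $g_1,\dots,g_N:\R^d\to\R^d$, not necessarily distinct, which are $L$-Lipschitz and such that
\begin{enumerate}
\item[(i)] $\pr(|g_j(X_0)-y|\le\eta)\le L\eta^s$ for all $j$, all $y\in\R^d$ and all $\eta>0$;
\item[(ii)] the measures $\lambda_x=\frac1N\sum_j\delta_{g_j(x)}$ satisfy $\|\lambda_{X_1}-\lambda_{X_0}\|_{\rm var}\le1/m$ almost surely.
\end{enumerate}
\end{defi}

\begin{prop}\label{crit}
There is $R_0=R_0(d,s,\kappa,\theta)$ with the following property. Let $R\ge R_0$, $L=R^{s/100}$, and let $m\le L$ be a positive integer. If an $(m,L)$-family exists, then
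$$
M_n(\eps,R)\ge2^{-11}\Phi_n(\eps,m)\quad\mbox{for all }n\ge m\mbox{ and }L^{-1}\le\eps\le1.
$$
\end{prop}

\begin{proof}
Throughout, $R$ is large in terms of $d,s,\kappa,\theta$. Put $\eta=R^{-1/2}$ and $\delta=R^{-3/4}$.

\medskip

\textsl{First step}: a random partition.

\medskip

Let $f_x$ be the density of the convolution of $\lambda_x$ with the uniform law on $[0,\eta]^d$. Then
$$
\int|f_x-f_y|\le\frac{2dL|x-y|}{\eta},\qquad\int|f_{X_1}-f_{X_0}|\le\frac1m.
$$
For $x\in E+[0,1]^d$, the sets $\Gamma_x=\{(z,v):0\le v<f_x(z)\}$ have volume $1$ and lie in a common box. On a second probability space, with probability $\pr'$ and expectation $\esp'$, let $W_1,W_2,\dots$ be independent uniform points of this box. Put $\iota(x)=\inf\{j:W_j\in\Gamma_x\}$, which is almost surely finite for each $x$. Looking at the first point that falls in $\Gamma_x\cup\Gamma_y$, we get
$$
\pr'(\iota(x)=\iota(y))=\frac{\Leb(\Gamma_x\cap\Gamma_y)}{\Leb(\Gamma_x\cup\Gamma_y)}\ge1-\int|f_x-f_y|.
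$$
In particular,
\begin{equation}\label{near}
\pr'(\iota(x)\ne\iota(y))\le\frac{2dL|x-y|}{\eta},\qquad(\pr'\otimes\pr)(\iota(X_i)\ne\iota(X_{i+1}))\le\frac1m.
\end{equation}
The sets $\Gamma_x$ and $\Gamma_y$ are disjoint unless $|g_i(x)-g_j(y)|\le d\eta$ for some $i,j$. So by (i),
\begin{equation}\label{far}
\iint\pr'(\iota(x)=\iota(y))\,\dif\nu(x)\dif\nu(y)\le L^3(d\eta)^s\le dL^{-47}.
\end{equation}

\medskip

\textsl{Second step}: a random observable.

\medskip

On the second space, take i.i.d. variables $\zeta_j$, independent of the $W_j$, equal to $\frac12$, $-\frac12$, $0$ with probabilities $\frac\eps2$, $\frac\eps2$, $1-\eps$. With $\zeta_\infty=0$, define
$$
\psi(x)=\zeta_{\iota(x)},\qquad\psi_1(x)=\delta^{-d}\int_{[0,\delta]^d}\psi(x+z)\dif z,\qquad\varphi_1=\psi_1-\Pi\psi_1,
$$
the last two functions being defined on $E$. The function $\varphi_1$ is centred, bounded by $1$, and $\|\varphi_1\|\le1+d/\delta\le R$. By (\ref{near}),
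$$
\esp'\|\psi_1-\psi\|_1\le2d^2LR^{-1/4}\le2d^2L^{-24}.
$$
Under $\pr'$, the covariance of $\psi(x)$ and $\psi(y)$, and that of their absolute values, are at most $\pr'(\iota(x)=\iota(y))$. Hence $\Pi\psi$ and $\|\psi\|_1$, whose means are $0$ and $\eps/2$, have variance at most $dL^{-47}$ by (\ref{far}). Since $\|\varphi_1-\psi\|_1\le2\|\psi_1-\psi\|_1+|\Pi\psi|$, it follows that
$$
\esp'\|\varphi_1-\psi\|_1+\esp'\big|\|\psi\|_1-\eps/2\big|\le L^{-23}.
$$
By Markov's inequality, $\pr'(\|\varphi_1\|_1>\eps)\le2L^{-22}$. Put $\varphi=0$ on this event and $\varphi=\varphi_1$ otherwise. Every realization of $\varphi$ is admissible in the definition of $M_n(\eps,R)$, and
\begin{equation}\label{approx}
\esp'\|\varphi-\psi\|_1\le L^{-21}.
\end{equation}
It remains to bound $\esp'\esp S_n(\varphi)^4$ from below.

\medskip

\textsl{Third step}: the case $m\le n\le m/\eps$.

\medskip

Let $N_j$ be the number of $i\in\{1,\dots,n\}$ with $\iota(X_i)=j$, and let $V$ be the number of $j$ with $N_j>0$. By (\ref{near}), $\esp'\esp V\le1+n/m\le2n/m$. We have $S_n(\psi)=\sum_jN_j\zeta_j$. Integrating first over the symmetric variables $\zeta_j$, then using the inequalities of H\"older and Jensen, we find
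$$
\esp'\esp S_n(\psi)^4\ge\frac\eps{16}\,\esp'\esp\sum_jN_j^4\ge\frac{\eps n^4}{16}\,\esp'\esp V^{-3}\ge\frac{n\eps m^3}{128}.
$$
As $n\le L^2$, (\ref{approx}) shows that replacing $\psi$ by $\varphi$ costs at most $4n^4L^{-21}\le\eps/256$. Thus $M_n(\eps,R)\ge n\eps m^3/256$. In the present case, $n\eps m^3\ge\frac12\Phi_n(\eps,m)$.

\medskip

\textsl{Fourth step}: the case $n>m/\eps$.

\medskip

Put $\gamma_k=\esp'\esp(\varphi(X_0)\varphi(X_k))$. By (\ref{approx}) and (\ref{near}),
$$
\gamma_k\ge\frac\eps4(\pr'\otimes\pr)(\iota(X_0)=\iota(X_k))-2L^{-21}\ge\frac\eps4\Big(1-\frac km\Big)_+-2L^{-21}.
$$
We use this for $k\le L$, and (\ref{cov}) for $k>L$. There are at least $m$ integers with $|k|\le m/2$, so
$$
\esp'\esp S_n(\varphi)^2=\sum_{|k|<n}(n-|k|)\gamma_{|k|}\ge\frac{n\eps m}{16}-n\Big(6L^{-20}+\frac{2\kappa R\theta^L}{1-\theta}\Big)\ge\frac{n\eps m}{32}.
$$
By Jensen's inequality, $M_n(\eps,R)\ge2^{-10}n^2\eps^2m^2\ge2^{-11}\Phi_n(\eps,m)$.
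\end{proof}

We return to the chain (\ref{ar}), and first check that for some $s\in(0,1]$,
\begin{equation}\label{frost}
\nu(\{x:|x-y|\le\eta\})\le C\eta^s,\qquad y\in\R^d,\ \eta>0.
\end{equation}
Let $\Delta$ and $\Delta'$ be the smallest and the largest distance between two distinct values of the noise. Choose $\ell$ with $\Delta'\sum_{i\ge1}\|A^{\ell i}\|\le\Delta/2$, and put $\beta=\|A^{-\ell}\|>1$. Condition on the $Y_{-i}$ with $\ell\nmid i$. Two choices of $(Y_{-\ell i})_{i\ge0}$ which first differ at $i=j$ give values of $X_0$ at distance at least $\beta^{-j}\Delta/2$. So a ball of radius smaller than $\beta^{-j}\Delta/4$ has measure at most $(\max_i\pr(Y_0=u_i))^{j+1}$, and (\ref{frost}) follows.

Now let $m\ge2$ and $J=4m$. Suppose that we have vectors $v_1,\dots,v_p\in\R^d$ and an integer $H\ge1$ such that
\begin{equation}\label{gen}
\mbox{each }A^ju_i,\ 0\le j<J,\mbox{ equals }\sum_{t=1}^pn_tv_t\mbox{ for some integers with }\sum_t|n_t|\le H.
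\end{equation}
Consider the $N=J(JH)^p$ maps
$$
x\longmapsto A^jx+\sum_{t=1}^pq_tv_t,\qquad0\le j<J,\quad q\in\{1,\dots,JH\}^p.
$$
Their Lipschitz constants are at most $\sup_j\|A^j\|$. By (\ref{frost}), they satisfy (i) as soon as $L\ge C\|A^{-1}\|^J$. To check (ii), let $\sigma_y$ be the law of $y+\sum_tq_tv_t$ for uniform $q$. Shifting one coordinate of $q$ by one unit changes its law by $2/(JH)$ in variation. So (\ref{gen}) gives $\|\sigma_{y+A^ju_i}-\sigma_y\|_{\rm var}\le2/J$. Since $\lambda_x=\frac1J\sum_{j<J}\sigma_{A^jx}$,
$$
\|\lambda_{Ax+u_i}-\lambda_x\|_{\rm var}\le\frac2J+\frac1J\Big\|\sum_{j<J}(\sigma_{A^{j+1}x}-\sigma_{A^jx})\Big\|_{\rm var}\le\frac4J=\frac1m.
$$
The two parts of the theorem correspond to two ways of satisfying (\ref{gen}).

\medskip

\textsl{First case}: arbitrary $A$.

\medskip

Take for the $v_t$ the $rJ$ vectors $A^ju_i$ themselves, and $H=1$. We get an $(m,m^{C_1m})$-family, where $C_1\ge1$ does not depend on $m$. For large $R$, Proposition \ref{crit} applies with $m=\lfloor s\log R/(100C_1\log\log R)\rfloor$. This proves a).

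\medskip

\textsl{Second case}: algebraic eigenvalues.

\medskip

There is a non-zero $Q\in\Z[X]$ with $Q(A)=0$: take the $d$-th power of an integer polynomial vanishing at all the eigenvalues. Let $D$ be its degree, $q_*\ge1$ its leading coefficient, and $h$ the sum of the absolute values of its coefficients. By induction on $j$,
$$
q_*^jA^j=\sum_{t<D}n_{j,t}A^t,\qquad n_{j,t}\in\Z,\quad\sum_t|n_{j,t}|\le h^j.
$$
So (\ref{gen}) holds for the $Dr$ vectors $q_*^{-J}A^tu_i$, $t<D$, with $H=h^J$. The number of vectors no longer depends on $m$, and we get an $(m,e^{C_2m})$-family, with $C_2\ge1$. Proposition \ref{crit} applies with $m=\lfloor s\log R/(100C_2)\rfloor$. This proves b).
\cqfd

\section{Proof of Theorem \ref{up}}\label{s4}

For $0<b<1$ and $u\in\R^r$, put
$$
\chi(\xi)=\frac1r\sum_{t=1}^re^{\ii\xi u_t},\qquad G_m(\xi)=\prod_{j=0}^{m-1}\chi(b^j\xi),\qquad G(\xi)=\prod_{j\ge0}\chi(b^j\xi),\qquad\tau_m=m^{7m}.
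$$
Later, $b$ will be a power of $a$. We use the Fej\'er kernel $w(x)=4x^{-2}\sin^2(x/2)$. It satisfies $w\ge\frac12$ on $[-1,1]$ and $\int w(x)e^{\ii\xi x}\dif x=2\pi(1-|\xi|)_+$.

The first lemma is a metric transcendence measure of a known kind (see Bugeaud \cite[Chapter 8]{Bug04}). We prove the version that we need, by the discriminant method of \cite{Mah64}.

\begin{lem}\label{dio}
For almost every $b\in(0,\frac12)$ and all $m$ large enough (depending on $b$), every non-zero $Q\in\Z[X]$ of degree less than $m$, with coefficients bounded by $m^{2/5}$ in absolute value, satisfies $|Q(b)|\ge1/\tau_m$.
\end{lem}

\begin{proof}
For a non-zero $F=f_0\prod_{i=1}^n(X-\alpha_i)\in\Z[X]$, let $\Mah(F)=|f_0|\prod_i\max(1,|\alpha_i|)$ be the Mahler measure. It is multiplicative, at least $1$, and at most the Euclidean norm of the vector of coefficients (Landau's inequality). Suppose that $n\ge2$ and that the roots are simple. The discriminant is then a non-zero integer. Hadamard's inequality for the Vandermonde determinant of $\alpha_2,\dots,\alpha_n$ gives
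\begin{equation}\label{disc}
1\le|F'(\alpha_1)|\,|f_0|^{n-2}\prod_{2\le i<j\le n}|\alpha_i-\alpha_j|\le|F'(\alpha_1)|\,n^{n/2}\Mah(F)^{n-2}.
\end{equation}
If $|\alpha_1|\le1$, we also have $|F'(\alpha_1)|\le2^n\Mah(F)|\alpha_1-\alpha_2|$, whence
\begin{equation}\label{sep}
|\alpha_1-\alpha_2|\ge2^{-n}n^{-n/2}\Mah(F)^{1-n}.
\end{equation}

For $t,j\ge1$, let $Z_{t,j}$ be the set of roots, in the closed unit disc, of the irreducible integer polynomials of degree $t$ and measure at most $2^j$. Apply (\ref{sep}) to one such polynomial or to a product of two. The points of $Z_{t,j}$ are then seen to be at mutual distance at least $\sigma=(8t)^{-t}4^{j(1-2t)}$. Put $\varrho=2^{-t}4^{-j}\sigma\le\sigma/8$. The points of $Z_{t,j}$ within $\varrho$ of the real axis have real parts at least $\sigma/2$ apart, so there are at most $5/\sigma$ of them. Therefore the real numbers within $\varrho$ of $Z_{t,j}$ form a set of measure at most $10\cdot2^{-t}4^{-j}$. Each $Z_{t,j}$ is finite. So, by the Borel--Cantelli lemma, for almost every $b$ there is $c_b>0$ with
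$$
{\rm dist}(b,Z_{t,j})\ge c_b(16t)^{-t}2^{-4jt}\qquad\mbox{for all }t,j\ge1.
$$

Fix such a $b\in(0,\frac12)$. Let $F$ be irreducible of degree $t\ge1$, and let $\alpha_1$ be its root nearest to $b$. Choose $j\ge1$ with $\Mah(F)\le2^j\le2\Mah(F)$. Either $\alpha_1\in Z_{t,j}$ or $|b-\alpha_1|\ge\frac12$, and in both cases $|b-\alpha_1|\ge C^{-t}t^{-t}\Mah(F)^{-4t}$. Moreover $|b-\alpha_i|\ge\frac12|\alpha_1-\alpha_i|$ for all $i$. By (\ref{disc}), or by $|F'|\ge1$ if $t=1$,
$$
|F(b)|\ge2^{-t}|b-\alpha_1||F'(\alpha_1)|\ge C^{-t}t^{-3t/2}\Mah(F)^{-5t}.
$$
We multiply over the irreducible factors of $Q$. As $\Mah(Q)\le m^{9/10}$, we obtain
$$
|Q(b)|\ge C^{-m}m^{-3m/2}\Mah(Q)^{-5m}\ge C^{-m}m^{-6m},
$$
which exceeds $1/\tau_m$ for large $m$.
\end{proof}

The gain of an iterated logarithm comes from the next lemma: $m$ factors are enough to damp all the frequencies of size about $m^{7m}$.

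\begin{lem}\label{decay}
Let $b$ satisfy the conclusion of Lemma \ref{dio} and let $r\ge20$. For almost every $u\in\R^r$,
\begin{equation}\label{h1}
\lim_{m\to\infty}\ \sup_{\tau_m\le|\xi|\le\tau_{m+1}}|G_m(\xi)|=0.
\end{equation}
\end{lem}

\begin{proof}
Let $m$ be large, $H=\lfloor m^{2/5}\rfloor$ and $\langle y\rangle={\rm dist}(y,2\pi\Z)$. Denote by $U_m(\eta)$ the set of $x\in\R$ such that $\langle b^jx\rangle\le\eta$ for at least $19m/20$ indices $j\in\{0,\dots,m-1\}$.

We first show that $U_m(1/H)$ has small density. For a set $I$ of at least $19m/20$ such indices, put
$$
F_I(x)=\prod_{j\in I}\Big(\frac1H\sum_{q=0}^{H-1}e^{\ii qb^jx}\Big).
$$
A factor with $\langle b^jx\rangle\le1/H$ has real part at least $\cos1\ge\frac12$. So $\sum_I|F_I|^2\ge4^{-m}$ on $U_m(1/H)$. On the other hand, $F_I$ is the mean of $H^{|I|}$ exponentials whose frequencies are at least $1/\tau_m$ apart, by Lemma \ref{dio}. For $\tau\ge\tau_m$, they are orthogonal for the weight $w(x/\tau)$, so $\int w(x/\tau)|F_I(x)|^2\dif x=2\pi\tau H^{-|I|}$. Summing over $I$ gives
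\begin{equation}\label{dens}
\Leb\big(U_m(1/H)\cap[-\tau,\tau]\big)\le4\pi\tau8^mH^{-19m/20}\le\tau C^mm^{-0.38m},\qquad\tau\ge\tau_m.
\end{equation}

Fix an integer $V\ge1$. Call $v=(v_2,\dots,v_r)\in[-V,V]^{r-1}$ \emph{bad at level $m$} if some $\xi\in[\tau_m,\tau_{m+1}]$ satisfies $\xi v_t\in U_m(1/(2H))$ for all $t$. In that case $\xi'v_t\in U_m(1/H)$ for all $t$ and all $\xi'\in[\xi,\xi+1/(2VH)]$. For a fixed $\xi'\ge\tau_m$, the set of $v$ with $\xi'v_t\in U_m(1/H)$ for all $t$ has measure at most $(VC^mm^{-0.38m})^{r-1}$, by (\ref{dens}). Integrating over $\xi'\in[\tau_m,\tau_{m+1}+1]$, we get
$$
\Leb\{v\mbox{ bad at level }m\}\le2VH\tau_{m+1}\left(VC^mm^{-0.38m}\right)^{r-1}\le C_{V,r}^m\,m^{-0.22m},
$$
because $0.38\times19=7.22$. This is summable in $m$. As $V$ is arbitrary, for almost every $u$ the vector with coordinates $v_t=u_t-u_1$ is bad at finitely many levels only.

At any other large level, let $\xi\in[\tau_m,\tau_{m+1}]$. There is $t$ such that $\langle b^j\xi v_t\rangle>1/(2H)$ for at least $m/20$ indices $j<m$. For each of them,
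$$
|\chi(b^j\xi)|\le\frac1r\Big(r-2+2\cos\frac1{4H}\Big)\le1-\frac{c_r}{H^2},
$$
with $c_r>0$. Hence $|G_m(-\xi)|=|G_m(\xi)|\le\exp(-c_rm^{1/5}/20)$.
\end{proof}

The last lemma is the classical projection argument of Kaufman \cite{Kau68}.

\begin{lem}\label{l2}
If $1/r<b\le1/3$, then for almost every $u\in\R^r$,
\begin{equation}\label{h2}
\int_\R|G(\xi)|^2\dif\xi<\infty.
\end{equation}
\end{lem}

\begin{proof}
Let $z=\sum_{j\ge0}b^j(e_j-e_j')$, where the $e_j,e_j'$ are independent and uniform on the canonical basis of $\R^r$. Then $|G(\xi)|^2=\esp e^{\ii\xi u\cdot z}$. The mean of $\int|G|^2$ for a standard Gaussian $u$ is therefore $\sqrt{2\pi}\,\esp|z|^{-1}$. The two sequences first differ at index $j$ with probability at most $r^{-j}$, and then $|z|\ge b^j/\sqrt2$, as $b\le1/3$. So $\esp|z|^{-1}\le\sqrt2\sum_j(rb)^{-j}<\infty$.
\end{proof}

Given $a\in(r^{-1/2},1)$, let $\ell$ be the smallest integer $\ell\ge2$ with $a^\ell\le1/3$, and put $b=a^\ell$. Then $b>1/r$: this is clear if $\ell=2$, and otherwise $b>3^{-3/2}$. Conditions (\ref{h1}) and (\ref{h2}) define a Borel set of pairs $(a,u)$, which has full measure by the three lemmas. \emph{We now fix a pair in this set, with distinct $u_t$.} The constants may depend on it.

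The next estimate has the form of a weak Poincar\'e inequality (see \cite{ALPW} for this notion), with a remainder that decays faster than any exponential.

\begin{prop}\label{weak}
For all $m$ large enough and all $f\in\B$,
$$
\|P^{\ell m}f-\Pi f\|_2\le\tfrac12\|f\|_2+m^{-3m}\|f\|.
$$
\end{prop}

\begin{proof}
Put $k=\ell m$, so that $a^k=b^m$.

\medskip

\textsl{First step}: a local bound for $G_m$.

\medskip

Choose $h>0$ with $|G|\ge\frac12$ on $[-h,h]$, and put $t=hb^{-m}$. Since $G(\xi)=G_m(\xi)G(b^m\xi)$, we have $|G_m|\le2|G|$ on $[-t,t]$. Now $|G_m|^2$ is the characteristic function of a random variable $Z$. So for every $\xi_0$,
$$
\int\Big(1-\frac{|\xi-\xi_0|}t\Big)_+|G_m(\xi)|^2\dif\xi=\esp\big(e^{\ii\xi_0Z}\,tw(tZ)\big).
$$
As $w\ge0$, this is largest for $\xi_0=0$, where it is at most $4\int|G|^2$. Hence the integral of $|G_m|^2$ over any interval of length $t$ is at most $8\int|G|^2$. Consequently, uniformly in $m$ and $\xi$,
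\begin{equation}\label{loc}
\int_{|\xi'-\xi|\le b^{-m}}|G_m(a\xi')|^2\dif\xi'\le C.
\end{equation}

\medskip

\textsl{Second step}: passage to Lebesgue measure.

\medskip

As $\ell\ge2$, the characteristic function of $\nu$ is bounded in modulus by $|G(\xi)G(a\xi)|$, which is integrable by (\ref{h2}). So $\nu$ has a bounded continuous density $\rho$. Choose a Lipschitz function $\omega:\R\to[0,1]$, with compact support in the open set $\{\rho>0\}\subset E$, such that $\Pi(1-\omega)\le1/200$. By (\ref{contr}), $P^k(1-\omega)\le1/100$ on $E$ for large $m$. The Cauchy--Schwarz inequality gives $|P^k((1-\omega)f)|^2\le P^k(f^2)/100$, and so
\begin{equation}\label{edge}
\|P^k((1-\omega)f)\|_2\le\tfrac1{10}\|f\|_2.
\end{equation}
The function $g=\omega f$, extended by zero, has Lipschitz constant at most $C\|f\|$ on $\R$, and $\rho$ is bounded away from zero on the support of $\omega$. By Plancherel's theorem, we can write
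$$
g(x)=\int\widehat g(\xi)e^{\ii\xi x}\dif\xi,\qquad\int|\widehat g|^2\le C\|f\|_2^2,\qquad\int\xi^2|\widehat g(\xi)|^2\dif\xi\le C\|f\|^2.
$$

\medskip

\textsl{Third step}: three ranges of frequencies.

\medskip

Let $1\le j<m$. Split $g=g_1+g_2+g_3$ according to $|\xi|<\tau_j$, $\tau_j\le|\xi|\le\tau_m$ and $|\xi|>\tau_m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lowhigh}
\Lip(g_1)\le C\tau_j^{3/2}\|f\|_2,\qquad\|g_3\|_\infty\le C\tau_m^{-1/2}\|f\|.
\end{equation}
For the middle range, we have
$$
P^kg_2(x)=\int_{\tau_j\le|\xi|\le\tau_m}\widehat g(\xi)\Big(\prod_{i<k}\chi(a^i\xi)\Big)e^{\ii\xi b^mx}\dif\xi.
$$
Put $\delta_j=\sup_{i\ge j}\sup_{\tau_i\le|\xi|\le\tau_{i+1}}|G_i(\xi)|$. Since $|G_m|\le|G_i|$ for $i\le m$, the modulus of the product is at most $|G_m(\xi)G_m(a\xi)|\le\delta_j|G_m(a\xi)|$ in this range. Choose $D\ge1$ with $E\subset[-D,D]$. Then $\rho(x)\le Cw(x/D)$, and the Fourier transform of this majorant is bounded and supported in $[-1,1]$. Expanding the square, we get
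\begin{align}
\|P^kg_2\|_2^2&\le C\delta_j^2\iint_{|\xi-\xi'|\le b^{-m}}|\widehat g(\xi)G_m(a\xi')|\,|\widehat g(\xi')G_m(a\xi)|\,\dif\xi\dif\xi'\nonumber\\
&\le C\delta_j^2\iint_{|\xi-\xi'|\le b^{-m}}|\widehat g(\xi)|^2|G_m(a\xi')|^2\dif\xi\dif\xi'\le C\delta_j^2\|f\|_2^2,\label{mid}
\end{align}
where the last inequality is (\ref{loc}).

Centring does not increase the norm $\|.\|_2$. So (\ref{edge}), (\ref{lowhigh}), (\ref{mid}), and (\ref{contr}) applied to $g_1$, give
$$
\|P^kf-\Pi f\|_2\le\left(\tfrac1{10}+C\delta_j+C\tau_j^{3/2}b^m\right)\|f\|_2+Cm^{-7m/2}\|f\|,
$$
with $C$ independent of $j$ and $m$. By (\ref{h1}), we can fix $j$ with $C\delta_j\le1/10$. It remains to take $m$ large.
\end{proof}

We can now prove (\ref{new}). Let $m_0$ be such that, for $m\ge m_0$ and $k=\ell m$, Proposition \ref{weak} holds and $\kappa\theta^k\le1/4$. By (\ref{exp}), $P^k$ then contracts the norm $\|f\|_2+4m^{-3m}\|f\|$ by a factor $\frac12$ on centred functions. As $P$ does not increase $\|.\|_2$, it follows that
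\begin{equation}\label{iter}
\|P^th-\Pi h\|_2\le2^{1-t/k}\left(\|h\|_2+8m^{-3m}\|h\|\right),\qquad h\in\B,\ t\ge0.
\end{equation}

Let $\varphi$ be centred, and suppose first that $\|\varphi\|_\infty=1$. Put $\eps=\|\varphi\|_1$ and $R=\|\varphi\|$. We have $|\varphi|\ge\frac12$ within distance $1/(2R)$ of some point of $E$. Fixing the first $j$ terms of the series (\ref{ar}) shows that every ball centred in $E$, of radius $a^j{\rm diam}(E)$, has measure at least $r^{-j}$. Hence $\eps\ge C^{-1}R^{-C}$. We take
$$
m=\max\{m_0,\lceil\Lambda(R/\sqrt\eps)\rceil\}.
$$
Then $k\le C\Lambda(R)$. Also $m^{3m}\ge R/\sqrt\eps$, because $\Lambda(x)\log\Lambda(x)\ge\frac12\log(x+16)$.

From here we follow the expansion of \cite{Dur08}, with (\ref{iter}) in place of (\ref{exp}). Each of the functions
$$
h=\varphi,\qquad h=\varphi P^l\varphi,\qquad h=\varphi P^j(\varphi P^l\varphi)
$$
satisfies $|h|\le|\varphi|$ and $\|h\|\le3R$. Since $\|\varphi\|_2\le\sqrt\eps$, (\ref{iter}) gives $\|P^th-\Pi h\|_2\le50\sqrt\eps\,2^{-t/k}$. Write
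$$
\gamma_i=\esp(\varphi(X_0)\varphi(X_i)),\qquad D_{i,j,l}=\esp(\varphi(X_0)\varphi(X_i)\varphi(X_{i+j})\varphi(X_{i+j+l})).
$$
We use the Markov property across one gap and then the Cauchy--Schwarz inequality, the product before the gap being bounded by $|\varphi(X_0)|$. This yields
$$
|\gamma_i|\le50\eps2^{-i/k},\qquad|D_{i,j,l}|\le50\eps2^{-\max(i,l)/k},\qquad|D_{i,j,l}-\gamma_i\gamma_l|\le50\eps2^{-j/k}.
$$
Choosing the largest gap, we have in all cases $|D_{i,j,l}|\le50\eps2^{-(i+j+l)/(3k)}+|\gamma_i\gamma_l|$. Therefore
$$
\esp S_n(\varphi)^4\le24n\sum_{0\le i,j,l<n}|D_{i,j,l}|\le C\Phi_n(\eps,k)\le K\Phi_n(\eps,\Lambda(R)).
$$

Finally, if $t=\|\varphi\|_\infty\in(0,1)$, we apply this bound to $\varphi/t$ and get
$$
\esp S_n(\varphi)^4\le K\Phi_n\big(\|\varphi\|_1,\,t\Lambda(\|\varphi\|/t)\big).
$$
By concavity, $t\log(16+x/t)\le\log(16+x)$. So $t\Lambda(x/t)\le\Lambda(x)$, and (\ref{new}) is proved.
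\cqfd

\section{Optimal fourth moment bound for dynamical systems}\label{s5}

For a deterministic system, Proposition \ref{crit} plays the role of a quantitative Rokhlin lemma, and no arithmetic is involved. Let $T$ be a Lipschitz map of a compact set $E\subset\R^d$ into itself, preserving a probability measure $\nu$. Its transfer operator $P$ is given by $\int(Pf)g\,\dif\nu=\int f\,(g\circ T)\,\dif\nu$. We define $\B$ and $M_n(\eps,R)$ as before, for the process $X_n=T^n$ on $(E,\nu)$.

\begin{thm}\label{dyn}
If $P$ satisfies (\ref{exp}) on $\B$ and $\nu$ satisfies (\ref{frost}) for some $s\in(0,1]$, there exist $c>0$ and $R_0$ such that $M_n(\eps,R)\asymp\Phi_n(\eps,\log R)$ uniformly in the range (\ref{range}).
\end{thm}

\begin{proof}
The upper bound is \cite[Theorem 4]{Dur08}, which states (\ref{dur}) for such systems. For the lower bound, note that (\ref{exp}) implies (\ref{cov}). Extend $T$ to a Lipschitz map of $\R^d$ and consider the maps $T^j$, $0\le j<2m$. Each $T^j(X_0)$ has law $\nu$, and
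$$
\lambda_{Tx}-\lambda_x=\frac1{2m}(\delta_{T^{2m}x}-\delta_x).
$$
So these maps form an $(m,e^{Cm})$-family, and Proposition \ref{crit} applies with $m$ of order $\log R$.
\end{proof}

\section{Applications}\label{s6}

The following examples also show why Theorem \ref{up} needs restrictions on the parameters.

\paragraph{Subshifts.}
Consider a mixing one-sided subshift of finite type on an alphabet $S$ with at least two symbols. Give it the metric $2^{-\inf\{j:x_j\ne y_j\}}$ and the Gibbs measure of a Lipschitz potential. Then (\ref{exp}) holds, and the measure of a cylinder is exponentially small in its length (Parry and Pollicott \cite{PP90}). Let $(e_{\sigma,t})$ be the canonical basis of $\R^{S\times\{0,1\}}$. The map $x\mapsto\sum_j2^{-j}e_{x_j,\,j\bmod2}$ is a bi-Lipschitz embedding, so Theorem \ref{dyn} applies. Both logarithmic factors are optimal for every such subshift.

\paragraph{Autoregressive models without overlaps.}
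Suppose that, for the chain (\ref{ar}), the compact sets $AE+u_i$ are pairwise disjoint. The map $T$ equal to $A^{-1}(x-u_i)$ on $AE+u_i$ is Lipschitz on $E$, and $X_{n-1}=T(X_n)$. So $T$ preserves $\nu$, its transfer operator is the Markov operator, and its partial sums have the same law as those of the chain. By Theorem \ref{dyn}, the full logarithms are needed, whether or not the eigenvalues are algebraic.

\paragraph{Generic coefficients in the sense of Baire.}
Fix any non-constant, finitely valued real noise. The set of $a\in(0,1)$ for which (\ref{new}) holds with some $K$ is meagre. Indeed, let $F_N$ be the set of $a$ such that
$$
\esp S_n(\varphi-\Pi\varphi)^4\le Nn^2\Lambda(\Lip(\varphi))^2
$$
for all $n$ and all Lipschitz $\varphi:\R\to[-1,1]$. The left hand side is continuous in $a$, so $F_N$ is closed. Every Lipschitz function from $E$ to $[-1,1]$ extends to $\R$ with the same bounds. Hence, by Theorem \ref{low} b), $F_N$ contains no algebraic number, and its interior is empty. If (\ref{new}) holds, then $a\in F_N$ for some integer $N$: use (\ref{new}) when $n\ge\Lambda(\Lip(\varphi))$, and $|S_n|\le2n$ otherwise. For a given noise, the transcendence of $a$ is thus not sufficient for the improvement.

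\paragraph{Bernoulli noise.}
Let $X_n=aX_{n-1}+Y_n$ with $Y_n=\pm1$ equally likely, so that $\nu$ is a Bernoulli convolution. The optimal order is $\log R$ for every $a\in(0,\frac12)$ and for every algebraic $a\in[\frac12,1)$. For the remaining $a\in(\frac12,1)$, Theorem \ref{low} and (\ref{dur}) place it between $\log R/\log\log R$ and $\log R$, and we do not know its value. The number $20$ in Theorem \ref{up} has not been optimized, but the proof of Lemma \ref{decay} needs several free values of the noise and does not reach this case.

\end{document}
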